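# How Much of the Feedback Gain Can Channel Memory Destroy? A Sharp Square-Root Law for Joint Estimation and Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a downlink in which one user is served per slot and only that user reports its channel state. The channels are independent, stationary, two-state Markov chains with nonnegative memory. Channel estimation and rate adaptation make the immediate reward convex in the scheduler's belief. The *feedback gain* is the relative improvement in optimal long-run throughput over the best scheduler that ignores the reports.

We ask how far this gain can fall when channel memories increase while rates and steady-state probabilities stay fixed. If $G'$ is the gain before the increase and $G$ the gain after it, we prove that $G'\le 2\sqrt G+3G$ for any number of users. We also determine the best coefficient of $\sqrt G$ as $G\to0$. When users may have different peak rates, it is an explicit constant, about $0.722$ in general and about $0.638$ for ON-OFF channels. When all peak rates are equal, it is $0$. Two ON-OFF users with any two distinct peak rates already attain the square-root order.

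## I. Introduction

An opportunistic scheduler needs to know which channels are good. When channels are correlated in time, part of this knowledge comes from earlier transmissions. Ouyang, Murugesan, Eryilmaz and Shroff [1] developed this idea for two-state outage channels, on which the scheduler must also estimate the channel and adapt its rate. They measure the benefit against a policy that discards the feedback. In their experiment with identical users [1, Fig. 8], the benefit grows with the memory $p-r$ while the steady-state probability is held fixed.

It is natural to try to turn this observation into a theorem for non-identical users, since more memory makes every report a better predictor. There is, however, an opposing effect. Exploration is cheap in slots where a usually good user is faded. A longer memory gathers these slots into long bursts, and repeated probes within one burst reveal little that is new.

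In this paper, we determine how far the observation extends, for nonnegative memories and long-run average throughput. Our contributions are as follows.

- In Section V we prove $G'\le2\sqrt G+3G$, allowing all memories to increase at once. In particular, more memory never turns a positive gain into zero. The optimal throughput itself falls by at most a factor of two.
- We find the exact leading constant as $G\to0$ for three classes of downlinks with arbitrarily many users. The constant for outage channels with nonzero low rates, the feature emphasized in [1], is strictly larger than the constant for ON-OFF channels.
- In Section VI we construct the extremal downlinks. Increasing the memory of one of two users can reduce the gain from at least order $\varepsilon$ to at most order $\varepsilon^2$. With more users, the optimal throughput can fall by over $10\%$.

Our examples use different peak rates, as in [3], [5]. In [1] all peak rates are set to one, which is harmless for an analysis that treats users one at a time. We show that it matters here: with a common peak rate, $G'=o(\sqrt G)$ as $G\to0$.

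Related work studies policies for fixed channel statistics. This includes Whittle's relaxation [2], index and myopic policies for ON-OFF channels [3], [4], and the throughput region made available by memory [6]. The closest technique is that of Guha, Munagala and Shi [5], who approximate the optimal throughput of ON-OFF channels within a factor arbitrarily close to two. We borrow their ideas of balancing a Lagrange multiplier against the single-user values, and of not interrupting a user found in the good state. A constant-factor bound on throughput does not control a small gain, so we work with two-user subproblems instead. Our main new tool is an exact comparison between such subproblems at different memories (Lemma 4).

Pęski and Toikka [7] compare Markov chains by persistence in zero-sum games. Slow fading is also known to limit multiuser diversity under latency constraints [8]. Our problem has neither an opponent nor a latency constraint. We use no threshold or indexability result from the literature.

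## II. System Model and Problem Statement

### A. Channel Model

There are $N$ users with independent, stationary channels, each with a low and a high state. Channel $i$ is high with steady-state probability $\sigma_i\in(0,1)$ and has *memory* $\lambda_i\in[0,1)$. In each slot it keeps its state with probability $\lambda_i$, and is otherwise redrawn from its steady state. Put
$$Q_i(y)=\sigma_i+\lambda_i(y-\sigma_i),\qquad p_i=Q_i(1),\qquad r_i=Q_i(0),$$
so that $\lambda_i=p_i-r_i$. The two states support rates $\delta_i$ and $H_i$, where $0\le\delta_i<H_i$. We call $H_i$ the *peak rate*. The channel is *ON-OFF* if $\delta_i=0$.

### B. Scheduling Model

One user is served in each slot and reports its state at the end of the slot. Let $y$ be the belief that channel $i$ is high. It becomes $p_i$ after a high report, $r_i$ after a low report, and $Q_i(y)$ if the user is not served.

Serving user $i$ earns $R_i(y)$, the expected rate after estimation and rate adaptation. Following [1, Lemma 1], we allow any convex nondecreasing $R_i$ with
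$$\max\{\delta_i,H_iy\}\le R_i(y)\le\delta_i+(H_i-\delta_i)y. \tag{1}$$
A tangent to $R_i$ at $y\in(0,1)$ is at least $H_iy$ at $y$ and at most $H_i$ at $1$. It is therefore nonnegative at $0$, and $R_i(y)/y$ is nonincreasing.

We use two consequences of Jensen's inequality throughout. Side information cannot lower the optimal reward. A policy that discards information earns at least the reward computed from its coarser beliefs.

### C. Formal Problem Statement

Fix all $\sigma_i$ and $R_i$. Let $V_T(\boldsymbol\lambda)$ be the optimal expected reward over $T$ slots, starting from steady-state beliefs. A policy may forget the past and restart, so $V_T$ is superadditive. The optimal throughput is
$$V(\boldsymbol\lambda)=\lim_T V_T(\boldsymbol\lambda)/T=\sup_T V_T(\boldsymbol\lambda)/T .$$
Without feedback, the best throughput is $V_{\rm nofb}=\max_iR_i(\sigma_i)$, whatever the memories. The *feedback gain* is
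$$G(\boldsymbol\lambda)=V(\boldsymbol\lambda)/V_{\rm nofb}-1 .$$
We compare a *fast* system $\boldsymbol\lambda'$ with a *slow* system $\boldsymbol\lambda$, where $\lambda_i'\le\lambda_i$ for all $i$.

## III. The Feedback Gain – Structural Properties

Scale the rates so that $V_{\rm nofb}=1$, and let user 1 attain this maximum. We call user 1 the *anchor*. Write $\varepsilon=1-\sigma_1$ and $\mu=\lambda_1$. Let $Z_t$ indicate that the anchor is low in slot $t$, and let $z$ be the belief that it is low. Define
$$Sz=\varepsilon+\mu(z-\varepsilon),\qquad z_i=S^i1=\varepsilon+(1-\varepsilon)\mu^i,$$
$$\bar z=z_1,\qquad \underline z=S0=\varepsilon(1-\mu).$$
In both systems and under every policy, $z$ lies in $[\underline z,\bar z]$ and has mean $\varepsilon$. By convexity,
$$E(z-\varepsilon)^+\le\varepsilon(\bar z-\varepsilon)=\varepsilon(1-\varepsilon)\mu. \tag{2}$$
Write a tangent to $R_1$ at $\sigma_1$ as $c_0-b_0z$. Then $c_0=1+b_0\varepsilon$ and $0\le b_0(1-\varepsilon)\le1$.

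A slot given to a user $j\ne1$ is called a *use* of $j$. At *prices* $c,b\ge0$, its *payoff* is
$$R_j(y)-c+bz .$$
Serving the anchor has payoff zero and reveals $Z_t$. Let $\Lambda(\boldsymbol\lambda;c,b)$ be the optimal long-run average payoff. As before, it is also the supremum of the finite-horizon averages. Put
$$g=G(\boldsymbol\lambda),\qquad g'=\Lambda(\boldsymbol\lambda';c_0,b_0).$$

**Lemma 1.** *We have $\Lambda(\boldsymbol\lambda;1,0)\le\Lambda(\boldsymbol\lambda;c_0,b_0)\le g$ and $g'\le G(\boldsymbol\lambda')\le g'+g$.*

**Proof:** At prices $(1,0)$ an optimal policy can ignore the anchor's reports. Its uses are then independent of $Z$, so it has the same expected payoff at $(c_0,b_0)$.

Let $D(z)=R_1(1-z)-(c_0-b_0z)$. This function is convex, nonnegative, and zero at $\varepsilon$. The reward in a slot equals $c_0-b_0z$, plus the payoff at $(c_0,b_0)$, plus $D(z)$ if the anchor is served. The first term has mean $1$. This gives all the inequalities except the last.

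For the last, Jensen's inequality bounds $ED(z)$ in the fast system by $ED(\varepsilon+\mu'(Z_0-\varepsilon))$. By convexity, this is at most $ED(\varepsilon+\mu(Z_0-\varepsilon))$. The latter is the gain from always serving the anchor in the slow system, and so is at most $g$. ∎

Let $\phi_j(\mu,\lambda_j;c,b)$ be the value of $\Lambda$ when only the anchor and user $j$ are present. This pair can simulate all other users. Hence, under any $N$-user policy, the uses of $j$ have expected payoff at most $T\phi_j$ over $T$ slots. There is at most one use per slot, so for $w\ge0$,
$$\Lambda(\boldsymbol\lambda';c,b)\le w+\sum_{j\ne1}\phi_j(\mu',\lambda_j';c+w,b). \tag{3}$$

**Lemma 2.** *At any prices, $\phi_j(\mu',\lambda_j')\le2\phi_j(\mu',\lambda_j)$. If $b=0$, the factor $2$ can be dropped. Only convexity of $R_j$ is needed.*

**Proof:** Assume $\lambda_j'<\lambda_j$. We use the standard representation of the fast chain as the slow chain with extra redraws, which occur with probability $1-\lambda_j'/\lambda_j$ per slot. Reveal their times in advance. They cut the horizon into blocks, in each of which channel $j$ is a fresh stationary chain with memory $\lambda_j$.

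Consider a block of length $n$, and also reveal the anchor's state in the preceding slot. The earlier history can be simulated from that state. The block's expected payoff is therefore achievable over $n+1$ slots in the pair $(\mu',\lambda_j)$, by serving the anchor first. It is at most $(n+1)\phi_j(\mu',\lambda_j)\le2n\phi_j(\mu',\lambda_j)$. If $b=0$, the anchor is irrelevant and the extra slot is unnecessary. Summing over blocks proves the lemma. ∎

**Remark:** The case $b=0$ shows that Whittle's Lagrangian upper bound on the throughput is nondecreasing in every memory. The losses in Section VI are invisible to that bound.

## IV. Excursions from the Anchor

Fix prices $(c,b)$ and a user $j\neq1$, whose index we drop. The results of this section do not use the scaling or the choice of anchor. Let $y_n=\sigma(1-\lambda^n)$ be the belief $n$ slots after a low report.

An *excursion* begins with a use of $j$ and serves only $j$ and the anchor. It ends at the first low report of $j$, or earlier if the scheduler quits. After its first use, the belief of $j$ stays in $[\sigma,p]$. The expected number of further uses is thus at most $1/(1-p)$.

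Let $h(z,y)\ge0$ be the optimal expected remaining payoff of an excursion, for $y\in[\sigma,p]$. It is bounded, it is the limit of value iteration from zero, and it satisfies $h=\max\{A,B\}$, where
$$A(z,y)=R(y)-c+bz+y\,h(Sz,p),$$
$$B(z,y)=z\,h(\bar z,Qy)+(1-z)\,h(\underline z,Qy).$$
Induction on the value iterates gives
$$0\le h(\tilde z,y)-h(z,y)\le\frac{b(\tilde z-z)}{1-p\mu}\qquad(\tilde z\ge z). \tag{4}$$

For $y\in[0,1]$, define $U(y)=U(y;c,b)=A(\bar z,y)$. This is the value of an excursion started just after a low report of the anchor. It is convex and nondecreasing in $y$.

The function $A$ is nondecreasing in both arguments, and waiting at $(\bar z,y)$ with $y\ge\sigma$ can only lower them. Therefore
$$h(\bar z,y)=U(y)^+\qquad(\sigma\le y\le p). \tag{5}$$
The *canonical excursion* responds to a low anchor report by using $j$ if $U(y)\ge0$ and quitting otherwise. In other slots it takes an action attaining $\max\{A,B\}$. It ends almost surely and attains the Bellman maximum at every step, so it is optimal.

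When $b=0$, each further use pays at most $(R(p)-c)^+$. It is then optimal either to quit at once or to use $j$ until it reports low. These two policies are available for every $b$, so
$$U(y;c,0)=R(y)-c+\frac{y\,(R(p)-c)^+}{1-p},\qquad U(y;c,b)\ge U(y;c,0)+b\bar z. \tag{6}$$

Finally, put $m(n)=\sum_{i=0}^{n-1}z_i\le n$ and define
$$\psi(c,b)=\sup_{n\ge1}\frac{U(y_n)^+}{n},\qquad \Psi(c,b)=\sup_{n\ge1}\frac{U(y_n)^+}{m(n)}\ \ge\ \psi(c,b).$$

**Lemma 3.** *From any initial beliefs, the expected payoff from $j$ over $T$ slots is at most $T\psi+O(1)$, with a constant depending only on $R,p,c,b$. In particular, $\phi\le\psi$.*

**Proof:** Cut the sequence of uses after each low report of $j$. The first piece contributes $O(1)$. A later piece that starts $n$ slots after the preceding low report has conditional expected payoff at most $U(y_n)\le n\psi$. These gaps sum to at most $T$. ∎

The next lemma says that the anchor's memory never lowers the value of a single excursion.

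**Lemma 4.** *For fixed prices, fixed $\varepsilon$, and every $y\in[0,1]$, the value $U(y)$ is nondecreasing in $\mu$.*

**Proof:** See Appendix A. ∎

We now combine the excursions of different users into one feasible policy.

**Lemma 5.** *For $w\ge0$ and $0\le\eta\le b$,*
$$\Lambda(\boldsymbol\lambda;c,b)\ge\varepsilon\min\Big\{\frac{w+\eta\bar z}{2},\ \sum_{j\ne1}\Psi_j(c+w,b-\eta)\Big\}, \tag{7}$$
$$\Lambda(\boldsymbol\lambda;c,0)\ge\min\Big\{w,\ \sum_{j\ne1}\psi_j(c+w,0)\Big\}. \tag{8}$$

**Proof:** Work with canonical excursions at prices $(c+w,b-\eta)$. For each $j$, choose $n_j$ with $u_j:=U_j(y_{n_j})>0$, and omit users that have no such $n_j$. Every user is initially *ready*. If an excursion of $j$ ends in slot $t$, then $j$ is ready again from slot $t+n_j$.

Run one excursion at a time, and serve the anchor between excursions. After a low anchor report, if no excursion continues and some user is ready, start an excursion of such a user. Its belief is at least $y_{n_j}$, so the excursion has conditional value at least $u_j$.

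Over $T$ slots, let $\nu_j$ be the expected number of excursions of $j$. Let $\zeta$ be the expected sum of $z$ over all uses. Slots with $Z_t=1$ are of three kinds:

- uses, whose expected number is $\zeta$;
- anchor slots followed by a use, whose expected number is at most $\zeta/\bar z+1$;
- anchor slots not followed by a use, whose expected number we call $I$.

Thus $\varepsilon T\le I+2\zeta/\bar z+1$.

After a slot of the third kind, no excursion continues and no user is ready. For every $j$, that slot therefore lies in a window $[t,t+n_j-1]$ that begins at the end of an excursion of $j$. Such a window contains at most $m(n_j)$ slots with $Z=1$ in conditional expectation. Hence $I\le\nu_jm(n_j)$.

Returning to prices $(c,b)$ adds $w+\eta z\ge(w+\eta\bar z)z/\bar z$ to each use. Up to $O(1)$ for the last excursion, the expected payoff is at least
$$\sum_j\nu_ju_j+(w+\eta\bar z)\frac{\zeta}{\bar z}\ \ge\ I\sum_j\frac{u_j}{m(n_j)}+\frac{w+\eta\bar z}{2}\cdot\frac{2\zeta}{\bar z}.$$
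Letting $T\to\infty$ and optimizing over the $n_j$ gives (7).

For (8), take the excursions in (6), which consist only of uses. Start one whenever none is running and some user is ready. Each use now earns an extra $w$. The expected number $I$ of other slots satisfies $I\le\nu_jn_j$ for every $j$, and the same calculation applies. ∎

## V. The Square-Root Law

**Proposition 1.** *For every downlink of Section II and all $\boldsymbol\lambda'\le\boldsymbol\lambda$ in $[0,1)^N$,*
$$G(\boldsymbol\lambda')\le2\sqrt{G(\boldsymbol\lambda)}+3G(\boldsymbol\lambda)\qquad\text{and}\qquad V(\boldsymbol\lambda')\le2V(\boldsymbol\lambda).$$

**Proof:** Lemmas 2, 3 and 4, in this order, give
$$\phi_j(\mu',\lambda_j';c,b)\le2\psi_j(c,b), \tag{9}$$
where $\psi_j$ is computed in the slow system. The factor $2$ is absent when $b=0$.

Apply (3) with $w=g'/2$. Then $\sum_j\psi_j(c_0+w,b_0)\ge g'/4$. Lemma 1 and (7) with $\eta=0$ now give
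$$\varepsilon g'\le4g. \tag{10}$$

Next, Lemma 1 and (8) imply
$$\sum_j\psi_j(1+w,0)\le g\qquad\text{for every }w>g. \tag{11}$$
The payoff of a use at $(c_0,b_0)$ is at most $R_j(y)-1+b_0(z-\varepsilon)^+$. Combine (2), (3), (9) and (11), and let $w\downarrow g$, to obtain
$$g'\le b_0(1-\varepsilon)\mu\,\varepsilon+2g\le\varepsilon+2g. \tag{12}$$
Hence $g'(g'-2g)\le4g$, so $g'\le2\sqrt g+2g$. Lemma 1 gives the first claim.

For the second claim, add a dummy anchor and use prices $(0,0)$. Rewards are nonnegative, so $\Lambda$ for the enlarged system equals $V$ for the original one. For $w>V(\boldsymbol\lambda)$, (8) gives $\sum_j\psi_j(w,0)\le V(\boldsymbol\lambda)$. Then (3) and (9) give $V(\boldsymbol\lambda')\le w+V(\boldsymbol\lambda)$. Let $w\downarrow V(\boldsymbol\lambda)$. ∎

We next identify the best leading constant. For a class $\mathcal C$ of downlinks, with no bound on $N$, let
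$$K(\mathcal C)=\lim_{s\downarrow0}\ \sup\Big\{\frac{G(\boldsymbol\lambda')}{\sqrt{G(\boldsymbol\lambda)}}:\ \boldsymbol\lambda'\le\boldsymbol\lambda,\ \ 0<G(\boldsymbol\lambda)\le s\Big\},$$
where the supremum also ranges over $\mathcal C$. Define
$$\kappa(t,x)=\frac{(1+t)e^{-t}-e^{-x}}{\sqrt{xe^{-t}}}\qquad(0\le t\le x,\ x>0).$$

**Proposition 2.**

*(a) For the class of all downlinks of Section II, $K=\max_{t,x}\kappa(t,x)\approx0.722$.*

*(b) For ON-OFF channels with arbitrary peak rates, $K=\max_x\kappa(0,x)\approx0.638$.*

*(c) For downlinks whose users share one peak rate, $K=0$.*

**Proof:** The lower bounds are constructed in Section VI-B. The upper bounds are proved in Appendix B. ∎

**Remark:** The stationarity conditions in (a) are $x=t/(1-t)$ and $t^2/(1-t)=-\ln(1-t)$. The latter equation has a unique root in $(0,1)$, at $t\approx0.606$, and $K=2\sqrt{t(1-t)e^{-t}}$. In the corresponding construction, the anchor's low rate is about $0.124$ times its peak rate.

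## VI. Extremal Downlinks

In this section we drop the scaling $V_{\rm nofb}=1$. The anchor has peak rate $1$, low rate $\delta$, and reward $\delta+(1-\delta)y$, the upper bound in (1). All other users are ON-OFF and have smaller mean rates, so $V_{\rm nofb}=1-\varepsilon+\varepsilon\delta$. Only the anchor's memory changes.

**Lemma 6.** *With all other parameters fixed, for every $P\ge\delta$,*
$$\limsup_{\mu\to1}V\le(1-\varepsilon)\Big[1+\sum_j\psi_j(1,0)\Big]+\varepsilon\Big[P+\sum_j\psi_j(P,0)\Big].$$

**Proof:** Reveal the anchor's whole trajectory and split it into runs of constant state. Apply Lemma 3 at prices $(1,0)$ on high runs and $(P,0)$ on low runs. A run of length $\ell$ earns at most $\ell$ times the corresponding bracket, plus a constant independent of $\mu$. The long-run number of runs per slot is at most $1-\mu$. ∎

For an ON-OFF user with peak rate $H$, (6) gives
$$\psi(P,0)\le\sup_n\frac1n\Big(\frac{Hy_n}{1-p}-P\Big)^+. \tag{13}$$

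### A. Two Users

**Proposition 3.** *Fix $H>1$. For every sufficiently small $\varepsilon$, there are two ON-OFF users with peak rates $1$ and $H$ such that:*

- *the gain is at least $\varepsilon/20$ when the first user has memory $1/2$;*
- *the gain is at most $2H\varepsilon^2/(H-1)$ when that memory is close enough to $1$.*

**Proof:** Take $\delta=0$. Give user 2 the parameters $\lambda=1-\varepsilon$ and $\sigma=\varepsilon/(H-1+\varepsilon)$, so that $1-p=\sigma(H-1)$. For small $\varepsilon$ we have $Hp\ge1$ and $H\sigma\le1-\varepsilon$.

By (6), $U(y;1,0)=y/\sigma-1$, so $\psi(1,0)=0$. By (13), $\psi(0,0)\le H\varepsilon/(H-1)$. Lemma 6 with $P=0$ gives the upper bound.

Now let the anchor have memory $1/2$, so that $\bar z\ge1/2$. Its reward is $1-z$, and hence $V-V_{\rm nofb}$ equals $\Lambda$ at prices $(1,1)$. For $n=\lceil3/\varepsilon\rceil$, (6) gives
$$U(y_n;1,4/5)\ge2/5-e^{-3}>0.35,\qquad m(n)\le\varepsilon n+2\le6 .$$
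Thus (7), with $w=0$ and $\eta=1/5$, gives $\Lambda\ge\varepsilon/20$. ∎

### B. Attaining the Constants

Let $\Phi(t)=1-(1+t)e^{-t}$, which increases from $0$ to $1$ on $[0,\infty)$. For $\gamma>0$ and $\alpha-\gamma\le P<\alpha$, differentiation gives
$$\sup_{u>0}\frac{\alpha-\gamma e^{-u}-P}{u}=\gamma e^{-s},\qquad\text{where }P=\alpha-\gamma+\gamma\Phi(s). \tag{14}$$

Fix $x>0$ and $\alpha\ge1$. Besides the anchor, take $M$ identical ON-OFF users with
$$\lambda=e^{-x\varepsilon/M},\qquad H=\alpha(1-p)/\sigma,$$
where $M$ is large and $\sigma$ is small. Each has mean rate at most $\alpha x\varepsilon/M$.

*The slow system.* Here $Hy_n/(1-p)=\alpha(1-\lambda^n)$. By (13) and (14),
$$\sum_j\psi_j(\alpha\Phi(s),0)\le x\varepsilon\alpha e^{-s}\quad(s\ge0),\qquad \sum_j\psi_j(\alpha,0)=0. \tag{15}$$

*The fast system.* We claim that, for any $\xi>0$, we can choose $\mu'<1$, $M$ and $\sigma$ so that
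$$V(\boldsymbol\lambda')\ge V_{\rm nofb}+\varepsilon\big[\alpha(1-e^{-x})-\delta\big]-\xi. \tag{16}$$

Define a nominal schedule with frames of $L$ slots. Serve the anchor in the first slot of each frame. If it is high, serve it for the whole frame. Otherwise, spend the remaining slots continuing a round robin over the $M$ users.

This schedule depends only on the anchor's channel. Its uses have frequency $\rho=\varepsilon(L-1)/L$. Each use gives up an expected anchor reward of at most $\delta+L(1-\mu')$.

Over a horizon $T$, follow the nominal schedule until one of the $M$ users reports high, and then stay with that user. Let $\sigma\to0$ with everything else fixed. The probability of leaving the nominal schedule tends to zero.

Consider a nominal use in slot $t\in\{0,\dots,T-1\}$, made $\tau$ slots after the previous visit to that user. Put $\tau=\infty$ for a first visit. This use produces the first high report with probability $(1+o(1))\sigma(1-\lambda^\tau)$. The expected reward from that slot on is then at least
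$$H\sum_{i<T-t}p^i=\frac{\alpha}{\sigma}\,(1-p^{T-t}).$$
Its limiting contribution is therefore at least $\alpha(1-\lambda^\tau)(1-\lambda^{T-t})$. Since $V\ge V_T/T$ for every $T$, we may now let $T\to\infty$, which removes the last factor.

Apart from first visits, $\tau$ is the time spanned by $M$ consecutive gaps between nominal uses. The anchor's states at the starts of frames form an ergodic two-state chain. By the law of large numbers, $\tau/M\to1/\rho$ in probability as $M\to\infty$. Thus $\lambda^\tau\to e^{-x\varepsilon/\rho}\le e^{-x}$, and the limiting throughput is at least
$$V_{\rm nofb}+\rho\big[\alpha(1-e^{-x})-\delta-L(1-\mu')\big].$$
Choose $L$ large, then $\mu'$ close to $1$, then $M$ large, and then $\sigma$ small. This proves (16). The slow memory $\mu>\mu'$ is chosen last.

**Proof of the lower bounds in Proposition 2:** Take $\alpha=1$, $\delta=P=\Phi(t)$ and $\xi=\varepsilon^2$. For $\mu$ close enough to $1$, Lemma 6, (15) and (16) give
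$$V(\boldsymbol\lambda)-V_{\rm nofb}\le xe^{-t}\varepsilon^2+\varepsilon^3,$$
$$V(\boldsymbol\lambda')-V_{\rm nofb}\ge\big[(1+t)e^{-t}-e^{-x}\big]\varepsilon-\varepsilon^2 .$$
For small $\varepsilon$, the slow gain is positive by Proposition 1. As $\varepsilon\to0$ we have $V_{\rm nofb}\to1$, so $K\ge\kappa(t,x)$. When $t=0$, every channel is ON-OFF. ∎

**Remark:** The same family loses a fixed fraction of the total throughput. Take $\delta=0$, $\varepsilon=1/4$, $x=2$, $\alpha=1/\Phi(2)$ and $P=\alpha\Phi(1/2)$. With small enough error terms, (16) gives $V(\boldsymbol\lambda')>1.1138$, while Lemma 6 and (15) give $V(\boldsymbol\lambda)<1.0012$. The ratio is below $0.9$.

## VII. Conclusion

For two-state channels with nonnegative memory, the growth of the feedback gain observed in [1] extends to general downlinks only in a weakened form. A small gain can shrink to the order of its square, and no further. We have found the exact leading constant and shown that it depends on whether nonzero low rates and unequal peak rates are allowed. These bounds concern optimal policies, so no better scheduler can avoid the loss.

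The worst ratio of total throughputs lies between $1/2$ and $0.9$, and we have not determined it. For a common peak rate we have excluded the square-root behavior, but have not decided whether the gain is monotone. Negative memory is not covered.

## Appendix A: Proof of Lemma 4

Let $\mu<\hat\mu$, and put hats on quantities computed at $\hat\mu$. Set $W=bz_1+h(z_2,p)$, so that
$$U(y)=R(y)-c+(1-y)bz_1+yW. \tag{17}$$
Since $\hat z_i\ge z_i$, it suffices to show $\hat W\ge W$.

If $U(p)\le0$, then $h(z_2,p)=0$ and the claim follows. If $A(z_i,p)\ge B(z_i,p)$ for all $i\ge2$, then
$$h(z_2,p)=\sum_{i\ge2}p^{i-2}\big(R(p)-c+bz_i\big),$$
and using $j$ until it reports low earns at least this much at $\hat\mu$.

We may therefore assume that $U(p)>0$ and that there is a least $k\ge1$ with $A(z_{k+1},p)<B(z_{k+1},p)$.

*Step 1: waiting is strictly better at $(\underline z,p)$.* The function $B(\cdot,p)$ is affine. By (4), its slope satisfies
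$$D:=h(\bar z,Qp)-h(\underline z,Qp)\le b/(1-p\mu).$$
Put $\Delta(z)=A(z,p)-B(z,p)$. Then
$$\Delta(z)=\ell(z)+p\,\Delta(Sz)^+,$$
where $\ell$ is affine with slope $b-(1-p\mu)D\ge0$. The right side defines a contraction that preserves nondecreasing functions. Hence $\Delta$ is nondecreasing, and $\Delta(\underline z)\le\Delta(z_{k+1})<0$.

*Step 2: it is then optimal to wait for a low anchor report.* Let $F=U^+$. Let $\tau\ge1$ be geometric with success probability $\underline z$. By (5), waiting for a low report from state $(\underline z,y)$ is worth $\bar F(y)=EF(Q^\tau y)$.

Put $\theta(y)=A(\underline z,y)-\bar F(y)$ and $\Gamma=h(S\bar z,p)-h(S\underline z,p)\ge0$. Then
$$\theta(y)\le F(y)-\bar F(y)-b\mu-y\Gamma,$$
with equality at $y=p$ because $U(p)>0$.

For $0\le a\le1$, convexity makes $[F(\sigma+s)-F(\sigma+as)]/s$ nondecreasing in $s>0$. It follows that $(F-\bar F)(Q^np)\le\lambda^n(F-\bar F)(p)$. Since also $Q^np\ge\lambda^np$,
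$$\theta(Q^np)\le\lambda^n\theta(p). \tag{18}$$

From $(\underline z,y)$, the only choice left by (5) is the number $n\in\{0,1,\dots,\infty\}$ of consecutive high anchor reports after which to use $j$. This choice is worth $\bar F(y)+(1-\underline z)^n\theta(Q^ny)$. By (18),
$$\Delta(\underline z)\ge\theta(p)-\lambda\,\theta(p)^+.$$
Step 1 therefore forces $\theta(p)<0$. By (18) again, $h(\underline z,Q^np)=\bar F(Q^np)$ for all $n\ge0$.

*Step 3: comparison.* Put $d_n=F(Q^np)-F(Q^{n+1}p)$. These numbers are nonnegative and nonincreasing, because $F$ is convex and nondecreasing. By Step 2,
$$D=\sum_{n\ge1}(1-\underline z)^{n-1}d_n=\frac{\bar d}{\underline z},\qquad\text{where }\bar d=Ed_\tau .$$
The bound on $D$ gives $\bar d\le\varepsilon b$.

We also have $B(z_{k+1},p)=F(Qp)-(1-z_{k+1})D$ and
$$\frac{1-z_{k+1}}{\underline z}=\frac1\varepsilon\sum_{i=0}^k(z_i-\varepsilon).$$
Consequently,
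$$W=bz_1+\sum_{i=2}^kp^{i-2}\big(R(p)-c+bz_i\big)+p^{k-1}\Big[F(Qp)-\frac{\bar d}{\varepsilon}\sum_{i=0}^k(z_i-\varepsilon)\Big]. \tag{19}$$

At memory $\hat\mu$, make up to $k-1$ further uses, wait for a low anchor report, and then continue optimally. Put $s=(W-\hat W)^+$. By (17), $\hat F\ge F-ps$ on $[\sigma,p]$. Hence $\hat W+ps$ is at least the right side of (19), with $z_i$ replaced by $\hat z_i$ and $\bar d$ replaced by $Ed_{\hat\tau}$.

The time $\hat\tau$ is stochastically larger than $\tau$, so $Ed_{\hat\tau}\le\bar d$. Restoring $\bar d$ can therefore only lower the expression. Once it is restored, the coefficients of $z_1,\dots,z_k$ are nonnegative, because $\bar d/\varepsilon\le b$. Finally, $z_0=\hat z_0=1$.

It follows that $\hat W+ps\ge W$. Thus $s\le ps$, and so $s=0$. ∎

## Appendix B: Upper Bounds in Proposition 2

Take a sequence of pairs of systems with $g\to0$ and $G(\boldsymbol\lambda')/\sqrt g\to K>0$. By Lemma 1, $g'/\sqrt g\to K$. By (10) and (12), $\varepsilon=\Theta(\sqrt g)$, and both $b_0$ and $\mu$ are bounded away from zero. Pass to a subsequence along which
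$$g/\varepsilon^2\to a\in(0,\infty),\qquad g'/\varepsilon\to K\sqrt a,\qquad 1-b_0\bar z\to\delta\in[0,1).$$

Fix a sufficiently small $\eta>0$ and put $w=2g$. All statements below hold far enough along the sequence. Implied constants may depend on $\eta$ and on the sequence, but are uniform over its terms and over users. Excursion values refer to the slow system.

Write $\Psi_j=\Psi_j(c_0+w,b_0-\eta)$. Since $\eta\bar z/2>g/\varepsilon$, (7) gives
$$\sum_j\Psi_j\le g/\varepsilon=O(\varepsilon). \tag{20}$$
Define
$$J=\{j\ne1:\ U_j(\sigma_j;c_0+w,b_0-2\eta)>0\}.$$

*Step 1: the users in $J$ are rarely high.* We show that
$$\sum_{j\in J}\sigma_j=O(\varepsilon). \tag{21}$$
Fix $j\in J$ and drop its index. At prices $(c_0+w,b_0-2\eta)$, the canonical excursion never quits. Since $R(y_n)\ge(1-\lambda^n)R(\sigma)$ and $c_0+w\le2$, its value from $y_n$ is at least $-2\lambda^n$.

Number its first slot $0$. Let $\zeta$ be the expected sum of $z$ over its later uses, given a high first report. For $i\ge1$, with conditional probability $p^iz_{i+1}$, user $j$ is high in slots $1,\dots,i$ and $Z_i=1$. On this event, slot $i$ is a use or is followed by one. Counting as in Lemma 5 gives
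$$\sum_{i\ge1}p^iz_{i+1}\le2\zeta/\bar z .$$

Choose a constant $C\ge1$ with $2e^{-C}\le\eta\bar z/2$, and let $n=\lceil C/(1-\lambda)\rceil$. Then $\lambda^n\le e^{-C}\le1/2$. Evaluating the same excursion at prices $(c_0+w,b_0-\eta)$, and using $p\ge\lambda$, gives
$$U(y_n)\ge-2\lambda^n+\eta(\bar z+y_n\zeta)\ge\frac{\eta\bar z\sigma}{4}\sum_{i\ge0}\lambda^iz_i .$$
Both $\lambda^i$ and $z_i$ are nonincreasing. By Chebyshev's sum inequality,
$$\sum_{i<n}\lambda^iz_i\ge\frac{1-\lambda^n}{n(1-\lambda)}\,m(n)\ge\frac{m(n)}{2(C+1)} .$$
Hence $\sigma_j=O(\Psi_j)$, and (21) follows from (20).

*Step 2: constraints from the slow system.* Put $P_1=1+w$, and define
$$f_j(y)=R_j(y)+\frac{y\,(R_j(p_j)-P_1)^+}{1-p_j},\qquad \chi_j(P)=\sup_n\frac{(f_j(y_n)-P)^+}{n}.$$
Let $P_*=c_0+w-(b_0-\eta)\bar z$, so that $P_*\le\delta+\eta+o(1)$. Let $\rho_j=b_0\varepsilon\sigma_j/(1-\sigma_j)$. By (21), $\sum_{j\in J}\rho_j=O(\varepsilon^2)$.

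We have $c_0+w=P_1+b_0\varepsilon$ and $y_n/(1-p_j)\le n\sigma_j/(1-\sigma_j)$. Therefore (6) gives
$$f_j(y_n)\le P_*+m(n)\Psi_j+n\rho_j. \tag{22}$$
Together with (20) and (11), this yields
$$\sum_{j\in J}\chi_j(P_*)\le(a+o(1))\varepsilon,\qquad \sum_{j\in J}\chi_j(P_1)\le g=O(\varepsilon^2). \tag{23}$$

*Step 3: a bound on the fast system.* For every fixed $P\in(\delta,1)$, we claim
$$g'\le(P-\delta+2\eta+o(1))\,\varepsilon+\sum_{j\in J}\chi_j(P). \tag{24}$$
Changing the prices to $(c_0+w,b_0-2\eta)$ costs any policy at most $w+2\eta\varepsilon$ per slot. At these prices, users outside $J$ have $\psi_j=0$. By (9), they contribute at most zero.

Put $v=(z-\varepsilon)^+/(\bar z-\varepsilon)$. Then $Ev\le\varepsilon$ by (2). Also $v\le\min\{1,z/\bar z\}$, so $v\le1-y+yz/\bar z$ for every $y\in[0,1]$. Since $(b_0-2\eta)(\bar z-\varepsilon)\le P_1-\delta$, a use of $j\in J$ pays at most $R_j(y)-P_1+(P_1-\delta)v$. This is at most
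$$(P-\delta)v+(P_1-P)\frac{yz}{\bar z}+\Big[R_j(y)-P_1+(P_1-P)(1-y)\Big].$$

The first term contributes at most $(P-\delta)\varepsilon$ per slot. The posterior law of the channels is a product, so $E[yz]=\sigma_j\varepsilon$ for user $j$. By (21), the second term contributes $O(\varepsilon^2)$ per slot in total.

The bracket is a convex function of $y$ alone. By Lemma 2 with $b=0$, we may bound its contribution at the slow memory $\lambda_j$. Cut the uses as in Lemma 3. Each piece contains at most one low report, so its expected sum of $1-y$ is at most $1$. By (6), a piece starting from $y_n$ therefore contributes at most $f_j(y_n)-P\le n\chi_j(P)$. This proves (24).

*Step 4: dependence on the price.* Let $P_0=\delta+2\eta<P<1$. Define $0<t_0<t_1$ by $P_0=(1+\eta)\Phi(t_0)$ and $P=(1+\eta)\Phi(t_1)$. We claim that, for $j\in J$,
$$\chi_j(P)\le e^{t_0-t_1}\chi_j(P_*)+O(\chi_j(P_1)). \tag{25}$$

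Drop the index $j$, and take any $n$ with $f(y_n)>P$. By (22), $f(y_1)<P$. This excludes $\lambda=0$, so write $\lambda=e^{-d}$. A tangent to $f$ at $y_n$ has nonnegative slope and intercept. It gives numbers $0\le\gamma\le\alpha$ with
$$f\big(\sigma(1-e^{-u})\big)\ge\alpha-\gamma e^{-u}\qquad(u\ge0),$$
with equality at $u=dn$. Define
$$X(q)=\sup_{u>0}\,(\alpha-\gamma e^{-u}-q)^+/u .$$

Rounding $u/d$ up to an integer shows that $\alpha-\gamma e^{-u}\le q+(1+u/d)\chi(q)$ for every $q$. By (23), $P_*+\chi(P_*)\le P_0$ and $P_1+\chi(P_1)\le1+\eta/2$. Hence
$$dX(P_0)\le\chi(P_*),\qquad dX(1+\eta/2)\le\chi(P_1),\qquad \frac{f(y_n)-P}{n}\le dX(P). \tag{26}$$
In particular, $X(P_0)$ is finite, so $\alpha-\gamma\le P_0<P<\alpha$. By (14), for $\alpha-\gamma\le q<\alpha$ we have $X(q)=\gamma e^{-s(q)}$, where $q=\alpha-\gamma+\gamma\Phi(s(q))$.

Suppose first that $\alpha>1+\eta$. Then
$$1-\Phi\big(s(1+\eta/2)\big)=\frac{\alpha-1-\eta/2}{\gamma}\ge\frac{\eta}{2+2\eta}.$$
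Thus $s(1+\eta/2)=O(1)$, and $X(P)\le\gamma=O(X(1+\eta/2))$.

Suppose instead that $\alpha\le1+\eta$. Put $s_0=s(P_0)$, $s_1=s(P)$ and $\ell=t_1-t_0$. Both $\Phi$ and $1-\Phi$ are log-concave, because $\Phi$ has the log-concave density $te^{-t}$. If $s_0\le t_0$, then
$$\frac{1-\Phi(s_1)}{1-\Phi(s_0)}=\frac{\alpha-P}{\alpha-P_0}\le\frac{1-\Phi(t_1)}{1-\Phi(t_0)}\le\frac{1-\Phi(s_0+\ell)}{1-\Phi(s_0)} .$$
If $s_0>t_0$, then
$$\frac{\Phi(s_1)}{\Phi(s_0)}=\frac{P-(\alpha-\gamma)}{P_0-(\alpha-\gamma)}\ge\frac{\Phi(t_1)}{\Phi(t_0)}\ge\frac{\Phi(s_0+\ell)}{\Phi(s_0)} .$$
Either way $s_1\ge s_0+\ell$, so $X(P)\le e^{-\ell}X(P_0)$.

Combining the two cases with (26), and taking the supremum over $n$, proves (25).

*Step 5: part (a).* Write $\delta=\Phi(t)$. Fix $s>t$ and take $P=\Phi(s)$. Substitute (25) and (23) into (24) and divide by $\varepsilon$. Pass to the limit along the sequence, and then let $\eta\to0$. This gives
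$$K\sqrt a\le\Phi(s)-\Phi(t)+ae^{t-s}.$$
By continuity, the inequality also holds at $s=t$.

Put $x=ae^t$. If $x\ge t$, the choice $s=x$ gives $K\le\kappa(t,x)$. If $x<t$, the choice $s=t$ gives $K\le\sqrt a\le\sqrt{te^{-t}}=\kappa(t,t)$. This proves the upper bound in (a).

*Step 6: parts (b) and (c).* It is impossible that
$$\sum_{j\in J}\chi_j(\delta+2\eta)=O(\varepsilon^2)\quad\text{for every small }\eta, \tag{27}$$
because (24) would then give $K\sqrt a\le4\eta$ for every small $\eta$.

For an ON-OFF anchor, $b_0=1/(1-\varepsilon)$, so $1-\mu\to\delta$. Suppose $\delta>0$. Then $m(n)\le\varepsilon n+O(1)$. By (20) and (22), $\chi_j(\delta+2\eta)\le\varepsilon\Psi_j+\rho_j$, which implies (27). Hence $\delta=0$. Step 5 with $t=0$ proves the upper bound in (b).

Finally, suppose all users have peak rate $H$. By (1), $1=R_1(\sigma_1)\ge H(1-\varepsilon)$. Thus $(R_j(p_j)-P_1)^+\le\varepsilon/(1-\varepsilon)$.

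Consider the policy that serves the anchor in every odd slot, and uses $j$ in the next slot exactly when the anchor reports low. It shows that
$$g\ge\frac{\varepsilon}{2}\big(R_j(\sigma_j)-c_0+b_0\bar z\big).$$
Hence $R_j(y_n)\le R_j(\sigma_j)\le\delta+o(1)$, uniformly in $j$ and $n$. It follows that
$$\chi_j(\delta+2\eta)\le\frac{\varepsilon\sigma_j}{(1-\varepsilon)(1-\sigma_j)} .$$
By (21), this implies (27). So no sequence with $K>0$ exists in this class, which proves (c). ∎

## References

[1] W. Ouyang, S. Murugesan, A. Eryilmaz and N. B. Shroff, "Exploiting channel memory for joint estimation and scheduling in downlink networks," arXiv:1009.3959, 2010.

[2] P. Whittle, "Restless bandits: Activity allocation in a changing world," *Journal of Applied Probability*, vol. 25A, 1988.

[3] K. Liu and Q. Zhao, "Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access," *IEEE Transactions on Information Theory*, vol. 56, no. 11, 2010.

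[4] S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao and B. Krishnamachari, "Optimality of myopic sensing in multichannel opportunistic access," *IEEE Transactions on Information Theory*, vol. 55, no. 9, 2009.

[5] S. Guha, K. Munagala and P. Shi, "Approximation algorithms for restless bandit problems," *Journal of the ACM*, vol. 58, no. 1, 2010; arXiv:0711.3861.

[6] C.-P. Li and M. J. Neely, "Exploiting channel memory for multiuser wireless scheduling without channel measurement: Capacity regions and algorithms," *Performance Evaluation*, vol. 68, no. 8, 2011.

[7] M. Pęski and J. Toikka, "Value of persistent information," *Econometrica*, vol. 85, no. 6, pp. 1921–1948, 2017.

[8] P. Viswanath, D. N. C. Tse and R. Laroia, "Opportunistic beamforming using dumb antennas," *IEEE Transactions on Information Theory*, vol. 48, no. 6, 2002.
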